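# Tight Limits for Myopic and Polynomial-Time Policies in Repeated Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated network revenue management model of Calmon, Ciocan and Romero, customers revise their budgets according to the service they receive. We determine how far the guarantees for this model can be improved, over the class of budget updates that those authors allow. Suppose that each customer's bang-per-buck ratios agree up to a factor $1-\gamma$, each customer is present at least once every $L$ periods, and each product's supplies agree over time up to a factor $\kappa\le1$. We prove that the myopic policy earns a fraction $\kappa(1-\gamma)/L$ of the clairvoyant optimum, for any number of products. This improves the known bounds for intermittent customers and for varying supply. We then prove that, unless P = NP, no polynomial-time policy guarantees a larger constant, even with full knowledge of the future. If $\kappa<1$ or $\gamma=0$, the same limit holds unconditionally for all randomized online policies. The lower bounds use continuous budget updates constructed for the purpose, and do not cover exponential smoothing.

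*Key words:* revenue management; myopic policies; hardness of approximation; competitive analysis.

## 1. Introduction

An advertising platform sells to the same advertisers campaign after campaign, and an advertiser who is served poorly may return with a smaller budget. Calmon, Ciocan and Romero (2021), henceforth CCR, formalize this as the *repeated network revenue management* (RNRM) problem. Their main result concerns the myopic policy, which maximizes current revenue and ignores the budget dynamics. For a broad class of dynamics it earns a fraction $1-\gamma$ of the optimum, where $\gamma$ measures the spread of a customer's bang-per-buck across products.

CCR also treat two extensions, both with $\gamma=0$. In one, customers return at least every $L$ periods. In the other, supply stays within a factor $1\pm\epsilon$ of a nominal level, which corresponds to $\kappa=(1-\epsilon)/(1+\epsilon)$. Their analysis leaves room for improvement in two ways.

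- The bounds for the extensions are not known to be tight. With several products, the bound for intermittent customers depends on a parameter $\bar\alpha$ of the dynamics and can vanish as the horizon grows. For varying supply, CCR ask for tight bounds, both for their policy and for others.
- Their negative examples concern myopic and look-ahead policies. A different policy, with access to valuations, dynamics and forecasts, might guarantee much more.

We ask *what fraction of the optimal revenue any efficient policy can guarantee under the assumptions of CCR.*

### 1.1. Main Contributions

All results are under Assumptions 1–4 of Section 3. The table compares the guarantees for long horizons.

| Setting | CCR | This paper (best possible in polynomial time unless P = NP) |
|---|---|---|
| $L=\kappa=1$ | $1-\gamma$ | $1-\gamma$ |
| $\gamma=0$, $\kappa=1$, one product | $1/(L+1)$ | $1/L$ (hardness uses many products) |
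| $\gamma=0$, $\kappa=1$, many products | $1/(L+1/\bar\alpha)$ | $1/L$ |
| $\gamma=0$, $L=1$, varying supply | $(1-\epsilon)^4$, by a scaled policy | $(1-\epsilon)/(1+\epsilon)$ |
| General $\gamma$, $L$, $\kappa$ | none | $\kappa(1-\gamma)/L$ |

**The exact guarantee of the myopic policy.** Theorem 1 shows that the unmodified myopic policy attains every entry in the last column. The proof is a short duality argument that prices each product at the highest shadow price it has had so far.

**A matching lower bound for efficient policies.** Theorem 2 shows that it is NP-hard to exceed $\kappa(1-\gamma)/L$ by any constant. This holds with a constant horizon, unit prices, a single piecewise-linear budget update, and arrivals and supplies known in advance. The three losses therefore multiply, and perfect forecasts do not help an efficient policy avoid them in the worst case.

**A matching lower bound for online policies.** Theorem 3 gives the same limit, with no complexity assumption, for policies that cannot see future arrivals and supplies. It requires $\kappa<1$ or $\gamma=0$, which includes both extensions of CCR.

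## 2. Literature Review

**Customers who remember service.** Adelman and Mersereau (2013) and Aflaki and Popescu (2014) study allocation and retention when goodwill depends on past service. The closest work is CCR, whose model and assumptions we adopt. The middle column of the table lists their Theorems 1, 4, 5 and 6, numbered as in the June 2020 working paper. They also show that $1-\gamma$ is tight for the myopic policy, as is $1/T$ over $T$ periods with unrestricted arrivals. They exhibit non-convexity of the problem but give no complexity reduction. We know of no later published improvement of these bounds.

**Budget-constrained markets.** Conitzer et al. (2022) show that budget-feasible pacing multipliers in first-price markets are closed under coordinatewise maxima. Our Proposition 1 applies this idea to the dual solutions of a sequence of linear programs whose customers, supplies and budgets all change.

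**Lower bounds for packing.** Our reduction starts from a gap version of hypergraph matching, of the kind studied by Hazan et al. (2006). We derive the version we need from Label Cover using the partition systems of Feige (1998), and claim no novelty for that step. Our online bound uses a random instance, following Yao (1977). As in online set packing (Emek et al. 2012), a customer becomes valuable only if she is favored in more than one round.

## 3. Model

There are $T$ periods, products $i$ and customers $j$. In period $t$ the customers in a set $P_t$ are present, and product $i$ has supply $s_{i,t}$. We call $t$ a *visit* of $j$ if $j\in P_t$.

**Valuations and prices.** Customer $j$ wants the products in a set $A_j$. For $i\in A_j$ she has price $p_{ij}>0$ and valuation $v_{ij}\ge p_{ij}$. Other products give neither revenue nor utility and are not allocated to her.

**Control.** Customer $j$ has budget $b_{j,t}\in[0,1]$. The platform chooses $x_{ij,t}\ge0$ for $j\in P_t$ and $i\in A_j$, subject to

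$$r_{j,t}:=\sum_i p_{ij}x_{ij,t}\le b_{j,t},\qquad \sum_j x_{ij,t}\le s_{i,t}. \tag{1}$$

It earns $R_t=\sum_{j\in P_t}r_{j,t}$.

**Budget dynamics.** A present customer has utility $U_{j,t}=\sum_i(v_{ij}-p_{ij})x_{ij,t}$. Let $U^*_{j,t}$ be the maximum of this utility subject to (1). Her service quality is $q_{j,t}=U_{j,t}/U^*_{j,t}$, or $1$ if $U^*_{j,t}=0$. Her next budget is

$$b_{j,t+1}=\phi_j(b_{j,t},q_{j,t}),\qquad \phi_j:[0,1]^2\to[0,1].$$

Absent customers keep their budgets. We write $\phi_j^\nu(b,q)$ for the result of $\nu$ updates from $b$ at constant quality $q$.

**Policies.** Let $J^\pi$ be the total revenue of a policy $\pi$, and let $J^*$ be the optimum with full knowledge of the instance. The *myopic policy* MY maximizes $R_t$ subject to (1) in each period, breaking ties arbitrarily. It solves one linear program per period.

**Assumption 1.** *Each $\phi_j$ (i) is non-decreasing in both arguments, (ii) satisfies $\phi_j(b,q)\ge\min\{b,q\}$, and (iii) satisfies $\phi_j^\nu(b,q)\ge q\,\phi_j^\nu(b,1)$ for all $b$, $q$ and $\nu\ge1$.*

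**Assumption 2.** *For a given $\gamma\in[0,1)$ and every $j$,*

$$\min_{i\in A_j}(v_{ij}/p_{ij}-1)\ge(1-\gamma)\max_{i\in A_j}(v_{ij}/p_{ij}-1).$$

**Assumption 3.** *Any $L$ consecutive periods contain a visit of every customer.*

**Assumption 4.** *For a given $\kappa\in(0,1]$, we have $s_{i,\tau}\ge\kappa s_{i,t}$ for all $i$, $\tau$ and $t$.*

The base model of CCR is the case $L=\kappa=1$. Throughout, we write

$$c=1-\gamma,\qquad \theta=\kappa(1-\gamma).$$

## 4. The Exact Guarantee for the Myopic Policy

**Theorem 1.** *Under Assumptions 1–4, for every policy $\pi$ and period $t$,*

$$\theta R_t^\pi\le\sum_{\tau=\max\{1,\,t-L+1\}}^{t}R_\tau^{MY}. \tag{2}$$

*Consequently,*

$$J^{MY}\ge\frac{\kappa(1-\gamma)}{\min\{L,T\}}\,J^*.$$

The proof uses Assumption 4 only for $\tau\le t$. So when $\gamma=0$ and $L=1$, the myopic policy is optimal for every non-increasing supply path.

We first record how spending protects a budget.

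**Lemma 1.** *Under Assumptions 1 and 2, at any visit $t$ of customer $j$ we have $b_{j,t+1}\ge c\,r_{j,t}$. If $r_{j,t}=b_{j,t}$, then $q_{j,t}\ge c$.*

*Proof.* If $U^*_{j,t}=0$, then $q_{j,t}=1$ and both claims follow from Assumption 1(ii). Otherwise, let $\rho$ be the customer's largest bang-per-buck. Then $U_{j,t}\ge c\rho\,r_{j,t}$ and $U^*_{j,t}\le\rho\,b_{j,t}$, so $q_{j,t}\ge c\,r_{j,t}/b_{j,t}\ge c\,r_{j,t}$. This gives the second claim, and Assumption 1(ii) gives the first. □

For the rest of this section, quantities without a superscript refer to the myopic policy. Let $(\lambda_{i,t},\mu_{j,t})$ be an optimal dual solution of its period-$t$ program. The dual constraints are $\lambda_{i,t}+p_{ij}\mu_{j,t}\ge p_{ij}$ and non-negativity, so we may take $\mu_{j,t}\le1$. Put $\beta_{j,t}=1-\mu_{j,t}\in[0,1]$. For $j\in P_t$ and $i\in A_j$, dual feasibility and complementary slackness give:

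- **(D1)** $\lambda_{i,t}\ge\beta_{j,t}p_{ij}$, with equality if $x_{ij,t}>0$.
- **(D2)** If $\lambda_{i,t}>0$, then product $i$ sells out in period $t$. This holds for every product.
- **(D3)** If $\beta_{j,t}<1$, then $r_{j,t}=b_{j,t}$.

Fix $t$, and consider only customers who have visited by period $t$. Define

$$\bar\lambda_i=\max_{\tau\le t}\lambda_{i,\tau},\qquad \bar\beta_j=\max_{\tau\le t:\ j\in P_\tau}\beta_{j,\tau}.$$

Let $\tau_i$ and $\sigma_j$ be the *latest* periods that attain these maxima. By (D1), $\bar\lambda_i\ge\bar\beta_jp_{ij}$ for $i\in A_j$.

Different products may reach their peak prices in different periods. The next proposition shows that all the peaks together can be charged to one visit per customer.

**Proposition 1.** $\displaystyle\sum_i\bar\lambda_i\,s_{i,\tau_i}\le\sum_j\bar\beta_j\,r_{j,\sigma_j}$.

*Proof.* Suppose $x_{ij,\tau_i}>0$. Applying (D1) in periods $\tau_i$ and $\sigma_j$,

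$$\bar\lambda_i=\beta_{j,\tau_i}p_{ij}\le\bar\beta_jp_{ij}\le\lambda_{i,\sigma_j}\le\bar\lambda_i .$$

Equality holds throughout. Thus $\tau_i$ attains $\bar\beta_j$, so $\tau_i\le\sigma_j$. Likewise $\sigma_j$ attains $\bar\lambda_i$, so $\sigma_j\le\tau_i$. Hence $\tau_i=\sigma_j$ and $\bar\lambda_i=\bar\beta_jp_{ij}$. By (D2),

$$\sum_i\bar\lambda_is_{i,\tau_i}=\sum_{i,j}\bar\lambda_ix_{ij,\tau_i}\le\sum_j\bar\beta_j\sum_ip_{ij}x_{ij,\sigma_j}.\qquad\square$$

*Proof of Theorem 1.* Let $\ell_j$ be the last visit of $j$ up to and including $t$. We make two observations.

(a) *Every $j$ satisfies $r_{j,\ell_j}\ge c\,r_{j,\sigma_j}$.* This is clear if $\ell_j=\sigma_j$. Otherwise, Lemma 1 shows that her budget after period $\sigma_j$ is at least $c\,r_{j,\sigma_j}$. At each later visit $\tau\le t$ we have $\beta_{j,\tau}<\bar\beta_j\le1$. By (D3) she spends her whole budget there, so her quality is at least $c\ge c\,r_{j,\sigma_j}$. By Assumption 1(ii) her budget stays at least $c\,r_{j,\sigma_j}$, and she spends all of it in period $\ell_j$.

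(b) *If $j\in P_t$ and $\bar\beta_j<1$, then $r_{j,t}\ge c\,b^\pi_{j,t}$.* By (D3) she has spent her whole budget at every visit, including $t$. If she made $\nu$ visits before $t$, then Lemma 1 and Assumptions 1(i) and 1(iii) give

$$r_{j,t}=b_{j,t}\ge\phi_j^\nu(b_{j,1},c)\ge c\,\phi_j^\nu(b_{j,1},1)\ge c\,b^\pi_{j,t}.$$

Now multiply the inequality $p_{ij}\le\bar\lambda_i+(1-\bar\beta_j)p_{ij}$ by $x^\pi_{ij,t}$ and sum. This yields

$$
\begin{aligned}
R^\pi_t&\le\sum_i\bar\lambda_is_{i,t}+\sum_{j\in P_t}(1-\bar\beta_j)\,b^\pi_{j,t}\\
&\le\frac1\kappa\sum_j\bar\beta_j\,r_{j,\sigma_j}+\frac1c\sum_{j\in P_t}(1-\bar\beta_j)\,r_{j,t}\\
&\le\frac1\theta\sum_jr_{j,\ell_j}.
\end{aligned}
$$

The second line uses Assumption 4, Proposition 1 and (b). The third uses (a), $\theta\le c$, and $\ell_j=t$ for $j\in P_t$.

By Assumption 3, every $\ell_j$ is at least $t-L+1$, which proves (2). When (2) is summed over $t$, each $R_\tau^{MY}$ appears at most $\min\{L,T\}$ times. □

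## 5. Problem Instances Where Every Efficient Policy Fails

We now show that the constant in Theorem 1 is the approximation threshold of the problem itself.

**Theorem 2.** *Fix rational $\gamma\in[0,1)$ and $\kappa\in(0,1]$, an integer $L\ge1$, and $\xi>0$. There are a horizon $T$ and a continuous piecewise-linear $\phi$ satisfying Assumption 1 with the following property. Consider the instances with horizon $T$ that satisfy Assumptions 2–4, have unit prices, and have $\phi_j=\phi$ for all $j$. Unless P = NP, no polynomial-time algorithm, given the whole instance, earns at least*

$$\left(\frac{\kappa(1-\gamma)}{L}+\xi\right)J^*$$

*on all of them. Unless NP = RP, no randomized polynomial-time algorithm does so in expectation.*

The proofs for this section are in Appendix EC.1.

### 5.1. Customers Who Put the Platform on Trial

Our customers start with almost full budgets and tolerate a limited number of poor campaigns. One good campaign during this trial makes a customer loyal for good. If all her trial campaigns are poor, her budget falls to the quality of the last one and never recovers.

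Let $\delta\in(0,1/10]$, and let $h:[0,1]\to[1,3]$ be continuous and non-increasing. Define

$$F(b,q)=1-\frac{(1-b)h(q)}{\delta},\qquad G(b)=\min\Big\{1,\,2-\frac{1-b}{\delta}\Big\},\qquad H(q)=3-\frac{1-q/\theta}{\delta},$$

and

$$\phi(b,q)=\max\Big\{\min\{b,q\},\ F(b,q),\ \min\{G(b),H(q)\}\Big\}. \tag{3}$$

The term $F$ counts down the trial, and the last term creates loyalty. This section uses $h\equiv1$, which makes $\phi$ piecewise linear. Call a quality $q$ *poor* if $q\le\theta(1-3\delta)$.

**Lemma 2.** *The function (3) is continuous and satisfies Assumption 1. Moreover:*

*(a) $\phi(1,q)=1$ for every $q$.*

*(b) If $b\ge1-\delta$ and $q\ge\theta$, then $\phi(b,q)=1$.*

*(c) If $q$ is poor, then $\phi(b,q)=\max\{\min\{b,q\},F(b,q)\}$.*

*(d) If $b\le1-2\delta$, then $\phi(b,q)=\min\{b,q\}$.*

### 5.2. The Reduction

We reduce from the following gap problem.

**Lemma 3.** *For every $\eta>0$ there is an integer $k$ for which the following is NP-hard. Given a family $\mathcal S$ of $k$-element subsets of a ground set of size $kN$, distinguish between two cases:*

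- *YES: some $N$ members of $\mathcal S$ partition the ground set.*
- *NO: every pairwise disjoint subfamily has at most $\eta N$ members.*

*This remains true if $N$ must exceed any given constant.*

**Example 1.** Take such a family and an integer $K\ge1$. The horizon consists of $L$ *trial* periods followed by $K$ blocks of $L$ periods.

1. Each element of the ground set is an *ordinary* product. Its supply is $\kappa/k$ during the trial and $1/k$ afterwards. There is also one *premium* product, with supply $1$ in every period.
2. There is a customer $(S,a)$ for each $S\in\mathcal S$ and $a\in\{1,\dots,L\}$. She wants the products in $S$, at price $1$ and valuation $1+c$. She also wants the premium product, at price $1$ and valuation $2$.
3. Every customer has initial budget $1-\delta^L$ and update (3) with $h\equiv1$.
4. Everyone is present during the trial. Afterwards, $(S,a)$ is present exactly when $t\equiv a\pmod L$.

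Assumptions 1–4 hold. The premium product brings negligible revenue when $N$ is large, but it sets every customer's expectations. Any one customer could spend her whole budget on it, so $U^*_{j,t}=b_{j,t}$. A customer with budget $b>0$ who receives $y$ ordinary units and $z$ premium units therefore has quality

$$q=\frac{cy+z}{b}. \tag{4}$$

**Proposition 2.** *In Example 1, let $\delta\le1/(10k)$. In the YES case, $J^*\ge KLN$. In the NO case,*

$$\frac{J^*}{KLN}\le\frac{\theta+1/N}{L(1-\delta)}+\frac2K+\eta+\frac1{\theta\delta N}. \tag{5}$$

A partition lets the platform make $N$ customers loyal in each trial period, and then sell about $N$ units in every later period. In the NO case, few customers become loyal. The others keep a total budget of only about $\theta N$, the utility available in the last trial period, and they bring it only once every $L$ periods.

**Remark 1.** The constant $\theta/L$ is tight for the myopic policy with no complexity assumption. Take $k=1$ and let $\mathcal S$ list each of the $N$ singletons twice. This is a YES instance. Splitting each product evenly among the customers who want it sells everything, so it is myopic during the trial. The resulting qualities are at most $(\theta+1/N)/(2-2\delta)$, which is poor when $N\ge4/\theta$. The proof of (5) then bounds $J^{MY}/(KLN)$ by the first two terms on its right-hand side.

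## 6. Extension to Online Policies

An *online* policy learns $P_t$ and the period-$t$ supplies only at the start of period $t$. It knows all other data, may randomize, and has unlimited computing power.

**Theorem 3.** *Fix $\gamma\in[0,1)$, $\kappa\in(0,1]$ and $L\ge1$, with $\kappa<1$ or $\gamma=0$. For every $\xi>0$ there is a distribution over finitely many instances such that every online policy $\pi$, even one that knows the distribution, satisfies*

$$\mathbb E[J^\pi]\le\left(\frac{\kappa(1-\gamma)}{L}+\xi\right)\mathbb E[J^*].$$

*The instances satisfy Assumptions 1–4, differ only in arrivals and supplies, and give all customers the same continuous update.*

With Theorem 1, this answers CCR's question on varying supply. For $\gamma=0$ and $L=1$, the optimal competitive ratio under Assumption 1 is $(1-\epsilon)/(1+\epsilon)$. The myopic policy attains it without knowing $\epsilon$ or the nominal supply.

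The proof is in Appendix EC.2. For $\kappa<1$ it uses the following instance, in which the platform must favor a customer before learning whether she can be made loyal.

**Example 2.** Take integers $D\ge2$ and $M,K\ge1$. Put $w=1/D^2$ and $\delta=w(1-\kappa)/7$. The horizon consists of two trial periods followed by $K$ blocks of $L$ periods.

1. There are $M$ markets, each with $D$ rows of $D$ customers. In each market, independently, one uniformly random customer is *special*. Her row is the *special row*.
2. Each market has an ordinary product wanted by all its customers. Its supply is $\kappa(1-w)$ in periods 1 and 2, and $1-w$ afterwards.
3. Each row has an ordinary product wanted by the customers in that row. Its supply is $\kappa^2w$, except that in a special row it is $\kappa w$ from period 2 on.
4. All customers want one common premium product with supply $1$. Prices and valuations are as in Example 1.
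5. Every customer has initial budget $1-\delta^2$ and update (3) with $h(q)=\max\{1,\,3-4q/\theta\}$.
6. Special customers are always present. The others are present in periods 1 and 2 and in the last period of each block.

## 7. Conclusions

Under Assumptions 1–4, the myopic policy guarantees $\kappa(1-\gamma)/L$ of the optimal revenue, and no polynomial-time policy guarantees a larger constant unless P = NP. A better constant therefore requires further restrictions on the model.

Two questions are not settled here. First, our lower bounds do not determine the threshold for narrower classes of updates, such as concave functions or exponential smoothing. Second, for $\kappa=1$, $\gamma>0$ and $L\ge2$, we know only that the best online ratio with unlimited computation lies between $(1-\gamma)/L$ and $1/L$.

---

# E-Companion

## EC.1. Proofs from Section 5

*Proof of Lemma 2.* The three terms in (3) are continuous, non-decreasing in both arguments, and at most $1$. The first is $\min\{b,q\}\ge0$. So $\phi$ is a continuous map into $[0,1]$ that satisfies Assumptions 1(i) and 1(ii).

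Part (a) holds because $F(1,q)=1$. In (b) we have $G(b)=1$ and $H(q)\ge3$. In (c) we have $H(q)\le0$. In (d) we have $F(b,q)\le0$ and $G(b)\le0$.

It remains to check Assumption 1(iii). Since $F(b,q)\le b$ and $H(1)\ge3$, we have $\phi(b,1)=\max\{b,G(b)\}$. By Assumption 1(ii) and induction, $\phi^\nu(b,q)\ge\min\{b,q\}$. There are three cases.

- If $q\le b$, then $\phi^\nu(b,q)\ge q\ge q\,\phi^\nu(b,1)$.
- If $q>b$ and $G(b)\le b$, then $\phi^\nu(b,q)\ge b=\phi^\nu(b,1)$.
- If $q>b$ and $G(b)>b$, then $G(b)>0$. So $q>b>1-2\delta$, which gives $H(q)\ge1$. Since $G$ is concave and $G(1)=1$, we have $G(y)\ge y$ on $[b,1]$. Hence $\phi(y,q)=G(y)=\phi(y,1)$ on this interval, and $G$ maps the interval into itself. Thus $\phi^\nu(b,q)=\phi^\nu(b,1)$. □

For Lemma 3 we use Label Cover. An instance consists of a bipartite graph $(V,V',E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,u')$ if $\pi_e$ sends the label of $u$ to the label of $u'$.

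**Theorem (Arora et al. 1998, Raz 1998; regular form as in Feige 1998).** *For every $\eta>0$ there are constant-size alphabets and constants $d,d'$ such that the following is NP-hard. Given an instance in which all vertices of $V$ have degree $d$ and all vertices of $V'$ have degree $d'$, distinguish whether some labeling satisfies every edge or every labeling satisfies at most a fraction $\eta$ of the edges.*

*Proof of Lemma 3.* Number the edges at each $u'\in V'$ from $1$ to $d'$, and let $\iota(e)$ be the number of $e$. The ground set consists of the pairs $(u',f)$ with $u'\in V'$ and $f:\Sigma'\to\{1,\dots,d'\}$. For each $u\in V$ and $a\in\Sigma$, include the set

$$S(u,a)=\bigcup_{e=(u,u')\in E}\{(u',f):f(\pi_e(a))=\iota(e)\}.$$

Each set has size $k=d\,(d')^{|\Sigma'|-1}$. Since $d|V|=d'|V'|$, the ground set has size $kN$ with $N=|V|$.

Suppose a labeling satisfies every edge, and choose for each $u$ the set given by its label. If $u'$ has label $a'$, then $(u',f)$ is covered exactly once, through the edge numbered $f(a')$ at $u'$. So the chosen sets form a partition.

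Conversely, consider a pairwise disjoint subfamily. It has at most one set for each $u$. Indeed, for any edge $e=(u,u')$, all sets $S(u,a)$ contain the pair $(u',f)$ with $f\equiv\iota(e)$. The subfamily therefore labels some vertices of $V$.

If two labeled vertices have a common neighbor $u'$, their labels project to the same element of $\Sigma'$. Otherwise the two sets constrain $f$ at different arguments and so intersect. Hence we can label $V'$ to satisfy every edge at a labeled vertex of $V$. By regularity, in the NO case there are at most $\eta N$ such vertices.

Taking a constant number of disjoint copies makes $N$ as large as required. □

*Proof of Proposition 2.* Since $\phi\ge F$, every policy has

$$b_{j,t}\ge1-\delta^{L+1-t}\ge1-\delta\qquad\text{for }t\le L. \tag{EC.1}$$

**Part 1: the YES case.** Fix a partition. In trial period $a$, serve only the customers $(S,a)$ with $S$ in the partition. Give such a customer, whose budget is $b$, exactly $\min\{\kappa,b\}/k$ units of each product in $S$. This is feasible. By (4), her quality is $c\min\{\kappa/b,1\}\ge\theta$. By (EC.1) and Lemma 2(a,b), her budget equals $1$ from then on.

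In each period $t>L$ with $t\equiv a\pmod L$, these $N$ customers are present, and each can buy the whole supply of her set. This earns $N$ per period, so $J^*\ge KLN$.

**Part 2: the NO case.** Fix any policy. Call a customer *favored* if her quality is not poor in some trial period.

Consider one trial period and a customer $(S,a)$ whose quality in it is not poor. By (4) and (EC.1),

$$cy+z>\theta(1-3\delta)(1-\delta)\ge\theta(1-4\delta).$$

At most $1/(\theta\delta)$ customers have $z\ge\theta\delta$. If instead $z<\theta\delta$, then

$$y>\kappa(1-5\delta)\ge\kappa-\frac{\kappa}{2k}.$$

The $k$ products in $S$ each have supply $\kappa/k$, so she receives more than half of every one of them. The sets of such customers are pairwise disjoint, and so there are at most $\eta N$ of them. Over the whole trial, at most $L(\eta N+1/(\theta\delta))$ customers are favored.

Now let $j$ be a customer who is not favored. Her trial qualities are at most $1-3\delta$. By Lemma 2(c) and induction, $b_{j,t}=1-\delta^{L+1-t}$ for $t\le L$. In period $L$ we have $F=0$, so $b_{j,L+1}=q_{j,L}\le1-3\delta$. By Lemma 2(d), her budget never rises again.

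The total utility in period $L$ is at most $c\kappa N+1=\theta N+1$. By (4), the budgets $b_{j,L+1}$ of the customers who are not favored sum to at most $(\theta N+1)/(1-\delta)$.

The trial earns at most $L(N+1)\le2LN$. Afterwards, each customer visits once per block, and a favored customer spends at most $1$ per visit. Total revenue is therefore at most

$$2LN+K\left[\frac{\theta N+1}{1-\delta}+L\Big(\eta N+\frac1{\theta\delta}\Big)\right].$$

Dividing by $KLN$ gives (5). □

*Proof of Theorem 2.* We may assume that $\xi$ is rational and at most $1$. Set $\eta=\xi/10$, take $k$ from Lemma 3, and let

$$\delta=\min\Big\{\frac1{10k},\frac{\xi}{20}\Big\},\qquad K=\Big\lceil\frac{20}{\xi}\Big\rceil,\qquad N\ge\frac{10}{\xi\theta\delta}.$$

Then $\phi$ and $T=(K+1)L$ depend only on $\gamma,\kappa,L,\xi$, and Example 1 can be built in polynomial time.

The first term in (5) is at most $\theta/L+2\delta+2/N\le\theta/L+\xi/5$. Each of the other three is at most $\xi/10$. So in the NO case, no policy earns more than

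$$W=(\theta/L+\xi/2)\,KLN.$$

In the YES case, an algorithm with the stated guarantee earns at least $(\theta/L+\xi)KLN>W$. Comparing its revenue with $W$ decides the problem of Lemma 3.

A randomized algorithm always earns between $0$ and $J^*$. If its expected revenue is at least $(\theta/L+\xi)J^*$, then with probability at least $\xi/2$ it earns more than $(\theta/L+\xi/2)J^*$. In the YES case this quantity is at least $W$. The same test thus has one-sided error and constant success probability, which gives NP = RP. □

## EC.2. Proofs from Section 6

*Proof of Theorem 3.*

**Case 1: $\kappa=1$ and $\gamma=0$.** Take one product with supply $1$, price $1$ and valuation $2$. There are $D$ customers, each with initial budget $1$ and update $\min\{b,q\}$, which satisfies Assumption 1. The horizon is one period followed by $K$ blocks of $L$ periods. Everyone is present in period 1 and in the last period of each block. One uniformly random customer is present in every period.

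Serving only that customer shows that $J^*\ge KL$. For an online policy, the budgets after period 1 equal the period-1 allocations. They sum to at most $1$, are independent of the random choice, and never rise. Hence $\mathbb E[J^\pi]\le1+K+KL/D$. The ratio of these bounds tends to $1/L$ as $K,D\to\infty$.

**Case 2: $\kappa<1$.** We use Example 2. Assumptions 1–4 and equation (4) hold, and $\delta\le1/28$.

*Step 1: the optimum.* In period 1, give each special customer the whole market product. Her quality is at least $\theta(1-w)\ge\theta/2$. So $h=1$, and her next budget $b$ is at least $1-\delta$.

In period 2, her market and row products have total supply $\kappa$. Give her $\min\{\kappa,b\}$ units of them. Her quality is at least $\theta$, so by Lemma 2(a,b) her budget equals $1$ from then on. Selling her the market product in every later period shows that

$$J^*\ge KLM(1-w) \tag{EC.2}$$

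in every realization.

*Step 2: few markets are exceptional.* Fix an online policy. Since $\phi\ge F$ and $h\le3$, all budgets in periods 1 and 2 are at least $1-3\delta$. In these periods, the ordinary supply of a market is at most $\kappa(1+1/D)$. So if a market receives less than $\theta\delta$ premium units in one of them, the qualities of its customers in that period sum to at most

$$Q:=\frac{\theta(1+1/D+\delta)}{1-3\delta}\le2\theta. \tag{EC.3}$$

Call a market *exceptional* if either of the following holds:

- It receives at least $\theta\delta$ premium units in period 1 or in period 2.
- Some customer in its special row has $q_{j,1}>\theta/4$.

At most $2/(\theta\delta)$ markets meet the first condition. If a market receives less than $\theta\delta$ premium units in period 1, then by (EC.3) at most eight of its customers have $q_{j,1}>\theta/4$. The period-1 allocation is independent of the special rows, so its special row contains one of these customers with probability at most $8/D$. The expected number of exceptional markets is therefore at most

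$$\frac{2}{\theta\delta}+\frac{8M}{D}. \tag{EC.4}$$

*Step 3: budgets in the other markets.* Fix a market that is not exceptional. Consider any of its customers in period 1, or one outside the special row in period 2. She can receive at most

$$\kappa(1-w)+\kappa^2w=\kappa(1-7\delta)$$

ordinary units. Her utility is therefore at most $\theta(1-6\delta)\le\theta(1-3\delta)^2$, and so her quality is poor.

By Lemma 2(c), every customer in the market has $b_{j,2}=1-\delta h(q_{j,1})\le1-\delta$. There are now two possibilities.

- In the special row, $q_{j,1}\le\theta/4$, so $b_{j,2}\le1-2\delta$ and Lemma 2(d) applies in period 2.
- Outside the special row, $q_{j,2}$ is poor and $F(b_{j,2},q_{j,2})\le0$, so Lemma 2(c) applies.

Either way, $b_{j,3}=\min\{b_{j,2},q_{j,2}\}\le1-2\delta$. By (EC.3) these budgets sum to at most $Q$, and by Lemma 2(d) they never rise.

*Step 4: revenue.* Condition on the policy's observations and decisions through period 2. These determine the exceptional markets and all budgets $b_{j,3}$. Each special customer is still uniformly distributed within her row. So in a market that is not exceptional, her expected budget is at most $Q/D$. Such a market contributes at most $KQ+KLQ/D$ in expectation after period 2.

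An exceptional market contributes at most $2$ per period from ordinary products. The premium product contributes at most $1$ per period. The two trial periods contribute at most $2(2M+1)\le6M$. With (EC.4), we obtain

$$\frac{\mathbb E[J^\pi]}{KLM}\le Q\Big(\frac1L+\frac1D\Big)+\frac{16}{D}+\frac{1+4/(\theta\delta)}{M}+\frac{6}{KL}.$$

As $D\to\infty$, we have $w\to0$, $\delta\to0$ and $Q\to\theta$. Choose $D$ large, then choose $M$ and $K$ large, and compare with (EC.2). This gives $\mathbb E[J^\pi]\le(\theta/L+\xi)\,\mathbb E[J^*]$. □
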